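# The Approximation Threshold of Sequential Information Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose $k$ tests, one after another, so as to gain the most information about an unknown hypothesis. The usual method is greedy, and much work in Bayesian experimental design aims to improve on it by planning ahead. The known guarantee for the greedy policy degrades with the noise, and it leaves open whether an efficient planner can always gain a constant fraction of the optimum. We determine the best possible fraction up to constants. For $n$ equally likely hypotheses and arbitrary conditionally independent tests, the greedy policy gains an $\Omega(1/\log n)$ fraction of the optimal information. Under the randomized Exponential Time Hypothesis, no polynomial-time policy guarantees a fraction of larger order, even with binary tests and any constant multiple of the budget. For noiseless binary tests the threshold is $\log\log n/\log n$, and the greedy policy again attains it.

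**Keywords:** Active Learning, Bayesian Experimental Design, Greedy Algorithms, Hardness of Approximation, Information Gain, Planning

## 1 Introduction

Deciding what to measure next is a basic task in statistics and machine learning. A classical criterion scores an experiment by the mutual information between its outcome and the unknown quantity (Lindley, 1956; MacKay, 1992). The same score serves as the epistemic value of an action in active inference (Friston et al., 2015). In a sequence of experiments it is usually applied greedily: perform the most informative test, update the posterior, and repeat.

Planning promises more. A test that reveals little may identify a later test that reveals a great deal, and the greedy rule cannot see this. Approximate dynamic programming (Huan and Marzouk, 2016) and trained design policies (A. Foster et al., 2021) therefore target the total information in the whole sequence.

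How much of this benefit can be secured in polynomial time? If all tests are chosen in advance, the answer is a $1-1/e$ fraction of the best fixed design (Krause and Guestrin, 2005). For adaptive designs, the best general guarantee we know is that of Chen et al. (2015). It is a fraction of order $S_{\min}/\log n$, up to an additive error, where the noise parameter $S_{\min}$ can be arbitrarily small. To our knowledge, a constant-factor algorithm had not been excluded.

We close this gap under a standard complexity assumption. The greedy guarantee holds without the noise parameter, and no efficient policy improves its order. The hardness result is the main contribution. It holds for models given as explicit tables, where exact Bayesian inference is easy, so the difficulty lies entirely in planning.

Section 2 defines the objective, and Section 3 reviews earlier work. Section 4 states the theorem, and Section 5 discusses its meaning and limits. The proofs are in the appendices.

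## 2 The Information Gain Objective

An *instance* consists of a hypothesis $\theta\in\{1,\dots,n\}$ with prior $\mu$, and a finite set of tests. We write $\mu_{\min}>0$ for the smallest prior probability. Test $e$ has an outcome $X_e$ in a finite alphabet, with known law $P_{\theta,e}$. The outcomes are independent given $\theta$.

Each test can be performed once. A repeatable test is represented by listing copies of it. A test is *noiseless* if its outcome is a function of $\theta$.

A policy $\pi$ chooses tests adaptively, possibly at random. Its transcript $T$ lists the tests and their outcomes, and determines a posterior $\nu_T$. The objective is

$$
I(\pi)=I(\theta;T)=\mathbb E\big[\mathrm{KL}(\nu_T\,\|\,\mu)\big]. \tag{1}
$$

Here KL is the Kullback–Leibler divergence. Logarithms are natural, $\log_+=\max(\log,0)$, $H$ is entropy, and $h$ is binary entropy. We compare three kinds of policy.

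- **Optimal policies** attain $\mathrm{OPT}_k$, the maximum of (1) with at most $k$ tests. Conditioning on the policy's random bits shows that a deterministic policy attains it.
- **The greedy policy** performs an unused test with the largest *gain* $I(\theta;X_e)$ under the current posterior. Its information after $t$ tests is $G_t$.
- **Efficient policies** are randomized algorithms whose total running time, including preprocessing, is polynomial in the size of the instance. The instance is given as a table of rational numbers.

The greedy policy needs only polynomial time. Numerical precision is harmless, since maximizing the gain within a constant factor changes only the constants below.

Our hardness results assume the randomized Exponential Time Hypothesis (ETH). By the sparsification lemma (Impagliazzo et al., 2001), it can be stated as follows.

> There is an $\eta>0$ such that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas with $M$ clauses in time $O(2^{\eta M})$.

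## 3 Related Work

Krause and Guestrin (2005) showed that information gain is submodular in a fixed set of conditionally independent tests. This gives the factor $1-1/e$ against the best fixed set. Adaptive submodularity (Golovin and Krause, 2011) extends such guarantees to policies. Information gain lacks that property in general, because an observation can increase the gain of another test.

The closest work is that of Chen et al. (2015). They proved a bound of the form

$$
G_t\ge(\mathrm{OPT}_k-\delta)\left(1-\exp\Big(-\frac{c\,S_{\min}\,t}{k\max\{\log n,\log(1/\delta)\}}\Big)\right), \tag{2}
$$

where $c$ is a constant and $S_{\min}$ measures the smallest separation between distinct outcome laws of a test. They also gave instances on which the greedy policy gains only an $O(S_{\min})$ fraction. We remove $S_{\min}$ from (2), so $n$ must grow in any such family as $S_{\min}\to0$.

A second line of work minimizes the cost of identifying $\theta$. Without noise, the best polynomial-time ratio is $\Theta(\log n)$ unless P = NP (Chakaravarthy et al., 2011; Gupta et al., 2017). Noisy versions were studied by Chen et al. (2017), Gan et al. (2021) and Jia et al. (2024). Hardness of exact identification does not settle our question, since a policy can gain almost all the available information long before it identifies $\theta$. For yet another objective, Mussmann (2026) determines the ratio of greedy design for the risk of Bayesian linear regression.

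Our proofs adapt several known techniques. The upper bound runs a policy in a reference model and adds up Hellinger distances, as in Jayram (2009) and D. Foster et al. (2021, 2023). It also uses a standard comparison between KL divergence and Hellinger distance (see Yang and Barron, 1999). The reduction splits a formula into a sum problem, in the manner of Pătraşcu and Williams (2010). It checks the sum with a short secret fingerprint, an idea used for space-bounded verifiers (Condon, 1993). The fingerprint is hidden as in the generic group model (Shoup, 1997), and the randomness is reduced by sampling (Newman, 1991).

The new ingredient is a cascade of such checks in which, for an unsatisfiable formula, every policy learns only a constant amount in expectation. This makes the lower bound in the next section match the upper bound.

## 4 The Threshold for Efficient Information Gathering

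**Theorem 1 (Information Threshold Theorem).**

**(a) Greedy guarantee.** *For every instance, all $k,t\ge1$ and all $\delta\in(0,1]$,*

$$
G_t\ge\frac{\mathrm{OPT}_k}{1+\delta}\left(1-\exp\Big(-\frac{t}{8k\log(30/(\delta\mu_{\min}))}\Big)\right), \tag{3}
$$

$$
G_t\ge(\mathrm{OPT}_k-\delta)\left(1-\exp\Big(-\frac{t}{8k\log(8n/\delta)}\Big)\right). \tag{4}
$$

**(b) Hardness.** *Assume randomized ETH. Let $A=A(n)$ be a positive integer, computable in time polynomial in $n$, with $A\le\log n/(\log\log n)^6$ for large $n$. Let*

$$
\rho(n)=\omega\!\left(\frac{A\log(2A)}{\log n}\right).
$$

*Then no efficient policy with at most $Ak$ tests gains $\rho(n)\,\mathrm{OPT}_k$ for all $k$ and all instances with a uniform prior and binary tests.*

**(c) Noiseless greedy guarantee.** *If all tests are noiseless and binary and $n\ge8$, then for every prior*

$$
G_t\ge\mathrm{OPT}_k\left(1-\exp\Big(-\frac{t}{k(1+\log n/\log\log n)}\Big)\right). \tag{5}
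$$

**(d) Noiseless hardness.** *Assume randomized ETH. Let $A$ be a constant positive integer and let $\rho(n)=\omega(\log\log n/\log n)$. Then no efficient policy with at most $Ak$ tests gains $\rho(n)\,\mathrm{OPT}_k$ for all $k$ and all instances with a uniform prior and noiseless binary tests.*

*Proof.* See Appendix A. ∎

For a uniform prior, taking $t=k$ and $\delta=1$ in (3) gives

$$
G_k\ge\frac{\mathrm{OPT}_k}{2+16\log(30n)}.
$$

The fractions of $\mathrm{OPT}_k$ attainable with a uniform prior and $k$ tests are therefore as follows.

| Tests | The greedy policy guarantees | No efficient policy guarantees |
|---|---|---|
| Arbitrary, or noisy binary | $\Omega(1/\log n)$ | $\omega(1/\log n)$ |
| Noiseless binary | $\Omega(\log\log n/\log n)$ | $\omega(\log\log n/\log n)$ |

For the greedy policy itself, both orders are tight without any complexity assumption. Appendix B gives the examples.

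## 5 Discussion

### 5.1 Consequences for Planning

Parts (b) and (d) cover lookahead to any fixed depth, tree search with polynomially many simulations, and policies trained on the instance in polynomial time. None of these improves the order of the greedy guarantee. The reductions create a gap in $\mathrm{OPT}_k$ itself, so estimating the optimal value is equally hard.

A larger budget does help. By (3), with a uniform prior, $O(k\log n)$ greedy tests gain 99% of $\mathrm{OPT}_k$ under any noise. By (b), for every fixed $\varepsilon>0$, no efficient policy guarantees a constant fraction with $k(\log n)^{1-\varepsilon}$ tests.

### 5.2 Interpretation of the Hard Instances

At least half of the bits of $\theta$ form a payload that sits behind about $\log\log n$ locks. A test at a given lock is informative only if it names the passwords of all earlier locks. A satisfying assignment of a formula tells the policy how to obtain every password.

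A single lock would not give the sharp result. Its password would need about $\log\log n$ bits to resist guessing, and merely operating the lock would reveal about that much information. We therefore start with a weak lock that releases information slowly, and make later locks stronger and faster. For an unsatisfiable formula, the chance of reaching a lock falls faster than its information grows.

### 5.3 On the Dependence on the Prior

The term $\mu_{\min}$ in the purely multiplicative bound (3) cannot be replaced by $1/n$. Take hypotheses $0,\dots,d$, with mass $\varepsilon$ on each of $1,\dots,d$. Test $j\ge1$ reports whether $\theta=j$. One further test returns $\theta$ if $\theta\ge1$, and a uniform element of $\{1,\dots,d\}$ otherwise.

Two tests identify $\theta$, so $\mathrm{OPT}_2\ge d\varepsilon\log(1/\varepsilon)$. The further test has gain at most $d\varepsilon\log d/(1-\varepsilon)$, both initially and after one negative answer. For small $\varepsilon$ the greedy policy prefers the other tests, and $G_2\le2h(\varepsilon)$. Hence $\mathrm{OPT}_2/G_2\ge(n-1)/2-o(1)$ as $\varepsilon\to0$.

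### 5.4 Limitations

The theorem concerns the worst case, and planning can still help greatly on structured models. The hardness results assume randomized ETH. They do not establish NP-hardness, and our hard instances can be solved in quasi-polynomial time.

We do not determine the leading constant, which may improve with the degree of the polynomial running time. When the budget multiplier $A$ grows with $n$, a factor $\log(2A)$ remains between (a) and (b).

## 6 Conclusions

Under randomized ETH, the best polynomial-time approximation ratio for sequential information maximization with $n$ equally likely hypotheses has order $\log n$. For noiseless binary tests it has order $\log n/\log\log n$. The greedy policy attains both. Better guarantees for efficient planners therefore require further structure in the model.

## Appendix A: Proof of the Main Theorem

### A.1 The greedy guarantees

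*Proof of Theorem 1(a) and (c).* Let $T_t$ be the greedy transcript after $t$ tests, and let $\nu$ be its posterior. Let $g$ be the largest gain of an unused test, or zero if none remains. Then $G_{t+1}-G_t=\mathbb E g$.

Let $T^*$ be the transcript of a deterministic optimal policy run on the same outcomes. By the chain rule,

$$
\mathrm{OPT}_k\le G_t+I(\theta;T^*\mid T_t). \tag{6}
$$

Given $T_t$ and $\theta$, the unused tests remain independent with their original laws. Given $T_t$, the optimal policy amounts to a policy that performs at most $k$ unused tests and looks up the other outcomes. Lemma 1 below therefore gives, for every $\beta\in(0,1]$,

$$
\mathrm{OPT}_k\le G_t+8k\Big(2+\log\frac1\beta\Big)(G_{t+1}-G_t)+\mathbb E R_\beta(\nu),
\qquad R_\beta(\nu)=\sum_\theta\nu_\theta\log_+\frac{\beta}{\nu_\theta}. \tag{7}
$$

Each term of $R_\beta$ is at most $\beta/e$. For $\beta=\delta/n$ we get $R_\beta\le\delta$.

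Now take $\beta=\delta\mu_{\min}/4$ and put $f(u)=u\log u-u+1\ge0$. A nonzero term of $R_\beta$ has $\nu_\theta/\mu_\theta<1/4$. Since $f$ decreases on $[0,1]$ and $f(1/4)>0.4$, that term is at most $\delta\mu_\theta f(\nu_\theta/\mu_\theta)$. Summing gives $R_\beta(\nu)\le\delta\,\mathrm{KL}(\nu\|\mu)$, so $\mathbb E R_\beta(\nu)\le\delta G_t$.

In both cases we obtain

$$
V-G_t\le\Lambda k\,(G_{t+1}-G_t). \tag{8}
$$

For (3), take $V=\mathrm{OPT}_k/(1+\delta)$ and $\Lambda=8\log(30/(\delta\mu_{\min}))$. For (4), take $V=\mathrm{OPT}_k-\delta$ and $\Lambda=8\log(8n/\delta)$. For (5), inequality (6) and Lemma 2 give (8) with $V=\mathrm{OPT}_k$ and $\Lambda=1+\log n/\log\log n$.

The claims are trivial if $V\le0$. Otherwise, iterating (8) from $G_0=0$ gives $V-G_t\le Ve^{-t/(\Lambda k)}$. ∎

It remains to bound the information in $k$ adaptive tests by the best single gain.

**Lemma 1.** *Suppose that $\theta\sim\nu$ and every test has gain at most $g$. For $\beta\in(0,1]$, every deterministic policy with at most $k$ tests satisfies*

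$$
I(\theta;T)\le8\big(2+\log(1/\beta)\big)kg+R_\beta(\nu).
$$

*Proof.* Discard hypotheses of mass zero. Let $Q$ be the law of the transcript when the outcomes are drawn independently from their marginals $\bar P_e=\sum_\theta\nu_\theta P_{\theta,e}$. Let $Z_\theta$ be the likelihood ratio of the transcript under $\theta$ with respect to $Q$. It is a product of factors $P_{\theta,e}(X_e)/\bar P_e(X_e)$, each with conditional mean one under $Q$.

*Step 1: distance to the reference law.* Define

$$
\phi(z)=\frac{(z-1)^2}{4(z+1)}=\frac1{1+z}+\frac{z-3}4 .
$$

For $z,y\ge0$, Cauchy–Schwarz gives $(1+z)(1+zy)\ge z(1+\sqrt y)^2$. Hence

$$
\phi(zy)-\phi(z)-\phi'(z)z(y-1)=\frac{z^2(y-1)^2}{(1+z)^2(1+zy)}\le(\sqrt y-1)^2 .
$$

Apply this with $z$ the product so far and $y$ the next factor. Under $Q$, test $e$ increases the conditional expectation of $\phi$ by at most

$$
\sum_x\Big(\sqrt{P_{\theta,e}(x)}-\sqrt{\bar P_e(x)}\Big)^2\le\mathrm{KL}(P_{\theta,e}\|\bar P_e).
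$$

The $\nu$-average of the right side is the gain of $e$. Since $Q$ does not depend on $\theta$, and $(\sqrt z-1)^2\le4\phi(z)$, summing over the tests gives

$$
\mathbb E_Q\sum_\theta\nu_\theta(\sqrt{Z_\theta}-1)^2\le4kg. \tag{9}
$$

*Step 2: recentering.* Put $\bar Z=\sum_\theta\nu_\theta Z_\theta$ and $a=\sum_\theta\nu_\theta\sqrt{Z_\theta}\le\sqrt{\bar Z}$. Then

$$
\sum_\theta\nu_\theta\big(\sqrt{Z_\theta}-\sqrt{\bar Z}\big)^2=2\bar Z-2a\sqrt{\bar Z}\le2(\bar Z-a^2)\le2\sum_\theta\nu_\theta(\sqrt{Z_\theta}-1)^2. \tag{10}
$$

*Step 3: conversion to information.* We use the inequality $f(u)\le(2+\log_+u)(\sqrt u-1)^2$, which is checked as follows.

- For $0<u\le1$, put $x=u^{-1/2}$. The claim becomes $x^2-4x+3+2\log x\ge0$. This function vanishes at $1$ and is increasing.
- For $u\ge1$, put $x=\sqrt u$. The claim becomes $3x^2-4x+1-2(2x-1)\log x\ge0$. This function and its derivative vanish at $1$, and it is convex for $x\ge1$.

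The case $u=0$ is immediate. On $\{\bar Z>0\}$, the ratio $u=Z_\theta/\bar Z$ is at most $1/\nu_\theta$. Since $(\sqrt u-1)^2\le u$ for $u\ge1$,

$$
f(u)\le\big(2+\log(1/\beta)\big)(\sqrt u-1)^2+u\log_+(\beta/\nu_\theta).
$$

Insert this into $I(\theta;T)=\mathbb E_Q\big[\bar Z\sum_\theta\nu_\theta f(Z_\theta/\bar Z)\big]$, and use (9), (10) and $\mathbb E_QZ_\theta=1$. ∎

**Lemma 2.** *Suppose that the tests are noiseless and binary, each has gain at most $g$, and $L=\log n\ge2$. Every deterministic policy with at most $k$ tests satisfies $I(\theta;T)\le(1+L/\log L)kg$.*

*Proof.* Here $I(\theta;T)=H(T)$. Fix a most likely outcome for each test. Let $p\le1/2$ be the largest probability of the other outcome, so that $h(p)\le g$.

Consider the branch of the policy on which every test returns its most likely outcome. Let $J$ be the first step at which the run leaves this branch, with $J=0$ if it never does. Then $J$ is a function of at most $k$ fixed tests, so $H(J)\le kg$. Also $\Pr(J\ne0)\le kp$, and $J=0$ determines $T$. Thus

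$$
H(T)\le kg+k\min(1,pL).
$$

If $p\le1/L$, then $h(p)\ge p\log L$. Otherwise $h(p)\ge h(1/L)\ge(\log L)/L$. In both cases $\min(1,pL)\le gL/\log L$. ∎

### A.2 The hardness results

Call sets $V_1,\dots,V_K\subseteq\mathbb F_2^D$ *solvable* if $v_1+\dots+v_K=0$ for some choice of $v_j\in V_j$. Write $N=\max_j|V_j|$.

Given $K$ and $A$, let $b$ be the least positive integer with $2^b\ge2^{22}(9AKb)^3$. For a size parameter $m$, put

$$
U=9AKb,\qquad k=9Kbm. \tag{11}
$$

Then $Ak=Um$ and $U=O_K(A\log(2A))$. Lemma 3 below turns the sets into an instance with $2^m$ equally likely hypotheses and binary tests that has two properties.

- **(Y)** If the sets are solvable, a deterministic policy with at most $k$ tests gains at least $(m\log2)/4$.
- **(N)** Otherwise, every policy with at most $Ak$ tests gains at most $5U$, and sees at most $4U$ outcomes equal to $1$ in expectation.

*Proof of Theorem 1(b).* Fix a large constant $K$. Given a 3-CNF formula with $M$ clauses, split the clauses into $K$ groups of size at most $\lceil M/K\rceil$. Create a coordinate $(x,\{j,j'\})$ whenever the variable $x$ occurs in two groups $j\ne j'$.

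For each assignment that satisfies group $j$, put one vector into $V_j$. It holds the value of $x$ in every coordinate $(x,\{j,j'\})$, and zero elsewhere. Reject if some $V_j$ is empty. A choice of vectors sums to zero exactly when the assignments agree. So the sets are solvable exactly when the formula is satisfiable. Moreover,

$$
N\le8^{\lceil M/K\rceil},\qquad D\le3MK^2.
$$

Apply Lemma 3 with $m=3\lceil M/K\rceil$, $n=2^m$ and $A=A(n)$. Suppose that an efficient policy has the guarantee excluded in (b). For an unsatisfiable formula it gains at most $5U$. For a satisfiable formula it gains at least $\rho(n)(\log n)/4$, which exceeds $5U+3$ for large $M$.

We distinguish the cases by simulation. Draw $\theta$, run the policy, and compute $\mathrm{KL}(\nu_T\|\mu)$ by Bayes' rule. This value lies in $[0,\log n]$. By (1), the mean of $O(\log^2n)$ runs estimates the policy's information to within $1$ with probability at least $0.99$.

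For large $M$ the total time is at most $2^{cM/K}$, where $c$ does not depend on $K$. Taking $K>c/\eta$ contradicts randomized ETH. ∎

*Proof of Theorem 1(d).* Use the same sets. Now $U$ is a constant that depends on $A$ and $K$. Apply Lemma 3 with $m=\lceil M/(KU)\rceil$, and put $B=Um$ and $n=2^{5B}$.

Draw $n$ independent samples of the full outcome vector $(X_e)_e$, each with a fresh $\theta$. Take these samples as the equally likely hypotheses of a new instance, in which test $e$ returns coordinate $e$. The new tests are noiseless and binary.

There are $2^{O(B)}$ tests, so there are $2^{O(B^2)}$ events that specify the outcomes of at most $B$ of them. By Hoeffding's inequality, the frequency of such an event differs from its probability by more than $4^{-B}$ with probability at most $2\exp(-2^{B+1})$. For large $M$, with probability at least $0.99$, this happens for none of them.

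Pad the outcome string of a deterministic policy with zeros to length $B$. Its laws in the two instances are then within total variation distance $2^{-B}$. By coupling and Fano's inequality, their entropies differ by at most $h(2^{-B})+2^{-B}B\le1$. In the new instance this entropy equals the policy's information. In the old instance it is at least the policy's information.

If the formula is satisfiable, (Y) gives $\mathrm{OPT}_k\ge(m\log2)/4-1$ in the new instance. Otherwise (N), subadditivity of entropy and concavity of $h$ give

$$
\mathrm{OPT}_{Ak}\le B\,h(4U/B)+1\le4U\log m+1.
$$

Since $\log n=\Theta_{A,K}(m)$, we have $\rho(n)\,m/\log m\to\infty$. The same simulation therefore decides satisfiability in time $2^{cM/K}$, with $c$ independent of $K$. This is again a contradiction. ∎

We now supply the construction used in both proofs.

**Lemma 3.** *Fix $K\ge2$ and let $m$ be sufficiently large in terms of $K$. Let $A\le m/(\log m)^6$ be a positive integer, and let $V_1,\dots,V_K\subseteq\mathbb F_2^D$ be nonempty with $D\le m^2$. A randomized algorithm builds an instance with $2^m$ equally likely hypotheses and binary tests that satisfies (Y) and (N) with probability at least $0.99$. It runs in time $N2^{O(m)}$, with an absolute constant in the exponent.*

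*Proof.*

*Step 1: locks.* Call the elements of $\mathbb F_2^\ell$ *tokens*. A *lock* of length $\ell$ consists of a linear map $\psi:\mathbb F_2^D\to\mathbb F_2^\ell$ and permutations $\sigma_1,\dots,\sigma_K$ of the tokens. In a *random lock* these are uniform and independent. Let $\sigma_0$ be the identity.

A *query* is a triple $(j,c,v)$ with $1\le j\le K$, a token $c$ and $v\in V_j$. We require $c=0$ when $j=1$. Its answer is

$$
\sigma_j\big(\sigma_{j-1}^{-1}(c)+\psi(v)\big). \tag{12}
$$

The *password* is $w=\sigma_K(0)$.

If $v_1+\dots+v_K=0$, then $K$ queries reveal the password: feed each answer into the next query. If the sets are not solvable, Lemma 4 below shows that $B\ge1$ queries to a random lock allow one to guess the password with probability at most $4B^22^{-\ell}$.

*Step 2: small families of locks.* Put

$$
r=\lceil\log_2m\rceil,\qquad s=\Big\lfloor\frac m{2r}\Big\rfloor,\qquad B_i=6Ui^3,\qquad\varepsilon_i=5B_i^2\,2^{-bi}.
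$$

For each $i\le r$, sample a family of $2^s$ independent random locks of length $bi$. If the sets are not solvable, we claim that the following holds for all $i$ with probability at least $0.99$.

> **(S)** Let a lock be chosen uniformly from family $i$. Any algorithm that knows the family and adaptively reads at most $B_i$ bits of answers guesses the password with probability at most $\varepsilon_i$.

Consider the events that specify at most $B_i$ answer bits together with the password. We have $b=O_K(\log m)$ and $B_r=O_K(m/\log^2m)$, so $B_i+bi\le s/4$ for large $m$. Since $N\le2^{m^2}$, there are $2^{O(m^3)}$ such events.

By Hoeffding's inequality, the frequency of one event in the family exceeds its probability by more than $2^{-B_i-bi}$ with probability at most $\exp(-2^{s/2})$. A union bound excludes this for all events and all $i$.

It suffices to consider deterministic algorithms. The success event of such an algorithm is a disjoint union of at most $2^{B_i}$ of these events. Its success probability thus exceeds that for a random lock by at most $2^{-bi}$. Lemma 4 now gives (S).

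*Step 3: the instance.* The hypothesis is a uniform string of $m$ bits. It contains $r$ disjoint seeds of $s$ bits each. Seed $i$ selects a lock from family $i$, whose password we call $w_i$. The remaining bits, at least $m/2$ of them, form the *payload*.

Tests have levels $1,\dots,r+1$. A test of level $i$ names candidates for $w_1,\dots,w_{i-1}$. It is *authorized* if all of them are correct. It also names a statement:

- For $i\le r$, the statement is that a given bit of the answer to a given query to lock $i$ has a given value.
- For $i=r+1$, the statement is that a given payload bit equals $1$.

A test of level $i$ is *active* with probability $p_i$, independently of everything else, where

$$
p_i=i^3/m\quad(i\le r),\qquad p_{r+1}=1.
$$

Its outcome is $1$ if it is active, it is authorized, and its statement is true. Otherwise its outcome is $0$.

We include $Ak$ copies of every such test. The passwords have $O(br^2)=O_K(\log^3m)$ bits in total. So there are $N2^{o(m)}$ tests, each lock has a description of size $2^{o(m)}$, and the table can be built in time $N2^{O(m)}$.

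*Step 4: proof of (Y).* Open the locks in order, using a solution $v_1,\dots,v_K$. To read an answer bit of lock $i$, alternate between copies of the tests for its two values until one returns $1$. This takes at most $2/p_i$ tests in expectation. The expected cost of all the locks is at most

$$
\sum_{i=1}^rK\cdot bi\cdot\frac{2m}{i^3}\le4Kbm.
$$

By Markov's inequality, with probability at least $1/2$ all passwords are known after $8Kbm$ tests. At most $m$ further tests then read the payload, within the budget $k$. On this event $\mathrm{KL}(\nu_T\|\mu)\ge(m\log2)/2$. This proves (Y).

*Step 5: deep levels are rarely reached.* Assume that the sets are not solvable and that (S) holds. Fix a policy with at most $Um$ tests.

For each time $t\le Um$ and each level $i$, draw in advance an independent coin with heads probability $p_i$. The test performed at time $t$ is active if the coin for that time and its level shows heads. Let $C_i$ be the number of heads at level $i$, and let $\lambda_i=\mathbb EC_i=Ump_i$. Since $i\le2^{i-1}$ and $m\le2^r$,

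$$
1\le\lambda_i\le U8^{i-1}\quad(i\le r+1),\qquad B_i=6\lambda_i\le U8^i\quad(i\le r). \tag{13}
$$

Let $F$ be the highest level at which the policy performs an active, authorized test, with $F=1$ if there is none. We show that

$$
\Pr(F>i)\le256^{-i}\qquad(1\le i\le r). \tag{14}
$$

Fix $i$. Consider the *muted run*, in which all tests above level $i$ return $0$. It agrees with the real run up to the choice of the first active, authorized test above level $i$. So if $F>i$, there are $t$ and $j\ge i$ for which the following event $E_{t,j}$ occurs: test $t$ of the muted run has level $j+1$, is active, and names $w_j$ correctly.

The muted run does not use the coins above level $i$, so these coins are independent of its choices. There are two cases.

- If $j>i$, the muted run is independent of seed $j$. By (S), test $t$ names $w_j$ with probability at most $\varepsilon_j$.
- If $j=i$, simulate the muted run by drawing the coins and the other seeds directly. The simulation reads at most one answer bit of lock $i$ per active test of level $i$. Abort if $C_i>B_i$. By (S), the probability that $C_i\le B_i$ and test $t$ names $w_i$ is at most $\varepsilon_i$.

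In both cases $\Pr(E_{t,j},\,C_i\le B_i)\le p_{j+1}\varepsilon_j$. The Chernoff bound gives $\Pr(C_i>B_i)\le2^{-B_i}$. From (13) and $2^b\ge2^{22}U^3$,

$$
\lambda_{j+1}\varepsilon_j\le5U^3\,2^{9j}\,2^{-bj}\le5\cdot2^{-13j}.
$$

Summing over $t$ and $j$, and using $B_i\ge54i$, gives

$$
\Pr(F>i)\le2^{-B_i}+\sum_{j=i}^r\lambda_{j+1}\varepsilon_j\le2^{-54i}+6\cdot2^{-13i}\le256^{-i}.
$$

This is (14).

*Step 6: proof of (N).* Put $C=\sum_{i\le F}C_i$. We have $\mathbb EC_i^2\le\lambda_i^2+\lambda_i\le4\lambda_i^2$. By Cauchy–Schwarz, (13) and (14),

$$
\mathbb EC\le\sum_{i=1}^{r+1}\sqrt{\mathbb EC_i^2\,\Pr(F\ge i)}\le\sum_{i\ge1}2U\,8^{i-1}16^{-(i-1)}=4U.
$$

Only active tests of level at most $F$ can return $1$. So the expected number of ones is at most $4U$.

Let $\Gamma$ consist of all the coins and the policy's random bits. It is independent of $\theta$. Given $\Gamma$ and $F$, the possible transcripts form a binary tree with at most $C$ branchings on each path. There are therefore at most $2^C$ of them. Comparing the law of $F$ with the weights $2^{-i}$ gives $H(F)\le(\log2)\,\mathbb EF\le2$. Hence

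$$
I(\theta;T)\le I(\theta;T\mid\Gamma)\le H(F)+H(T\mid F,\Gamma)\le2+(\log2)\,\mathbb EC\le5U.
$$

This proves (N). ∎

The last step is the bound for a single random lock. Its proof follows the generic group argument of Shoup (1997).

**Lemma 4.** *Suppose that $V_1,\dots,V_K$ are not solvable. An algorithm that makes at most $B\ge1$ adaptive queries to a random lock of length $\ell$ guesses its password with probability at most $4B^22^{-\ell}$.*

*Proof.* We may assume that $B\le2^{\ell-1}$, since otherwise the bound exceeds one.

We define a symbolic game. A *state* is a pair $(a,u)$ with $a\in\{0,\dots,B\}$ and $u\in\mathbb F_2^D$. For each $j=0,\dots,K$, keep a table that pairs states with tokens. Initially, table $0$ pairs $(0,0)$ with the token $0$, and table $K$ pairs $(0,0)$ with a uniform hidden token $w$. The other tables are empty. Answer a query $(j,c,v)$ as follows.

1. If $c$ is absent from table $j-1$, pair it there with $(a,0)$ for a previously unused index $a\ge1$.
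2. Let $(a,u)$ be the state of $c$ in table $j-1$. If $(a,u+v)$ is absent from table $j$, pair it there with a uniform token not yet in that table.
3. Return the token of $(a,u+v)$ in table $j$.

By induction, any state $(0,u)$ whose token is returned from table $j$ has $u\in V_1+\dots+V_j$. The sets are not solvable, so $w$ is never returned from table $K$. Given the algorithm's view, $w$ is uniform among the tokens not returned from that table. The guess is thus correct with probability at most $1/(2^\ell-B)\le2\cdot2^{-\ell}$.

Independently of the game, draw a uniform linear map $\psi$ and uniform $\xi_1,\dots,\xi_B\in\mathbb F_2^\ell$. Put $\xi_0=0$, and give the state $(a,u)$ the *value* $\xi_a+\psi(u)$. A *collision* occurs when two distinct states in one table have the same value.

Any two distinct states have the same value with probability $2^{-\ell}$. Query number $q$ adds at most two entries, each to a table that holds at most $q$ entries. So a collision occurs with probability at most $B(B+1)2^{-\ell}$.

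Finally, generate the real lock by sampling its permutations lazily, starting with $\sigma_K(0)=w$. When a new preimage is needed, propose the next $\xi_a$, and resample only if that value is already in use. When a new image is needed, draw a uniform unused token. This coupling makes the real and symbolic games identical until the first collision. The real success probability is therefore at most

$$
\big(2+B(B+1)\big)2^{-\ell}\le4B^22^{-\ell}.\qquad∎
$$

## Appendix B: Unconditional Tightness for the Greedy Policy

Both examples have a uniform prior, binary tests and $\log n=\Theta(m)$, where $m\ge16$.

**Noisy tests.** Let $k=12m$ and $\theta=(x,z)\in\{0,1\}^m\times\{0,1\}^k$. For each $i\le m$ and each string of length $i$, include $k$ copies of a *prefix test*. It returns $1$ with probability $p_i=\min(1,i^2/m)$ if $x$ begins with that string, and it returns $0$ in all other cases.

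Alternating between the two extensions of the known prefix reads $x$ in at most $\sum_i2/p_i\le6m$ tests in expectation. By Markov's inequality, $\mathrm{OPT}_k\ge(m\log2)/2$. Under the prior, a prefix test has gain at most

$$
p_i\,h(2^{-i})\le i^22^{-i}(1+i\log2)/m\le4/m.
$$

For each $j\le k$, add one *decoy*. It returns $1$ with probability $16/m$ if $z_j=1$, and it returns $0$ in all other cases. Its gain lies between $(8\log2)/m>4/m$ and $(16\log2)/m$. Performing a decoy changes no other gain. The greedy policy therefore performs exactly the $k$ decoys, and $G_k\le192\log2$. Thus $G_k/\mathrm{OPT}_k=O(1/\log n)$.

**Noiseless tests.** Let $k=3m$, $r=\lceil m/\log m\rceil$ and $\theta=(u,x,z_1,\dots,z_r)$. Here $u$ has $2m$ values, $x\in\{0,1\}^m$, and each $z_j$ has $m$ values. The tests are all statements of the forms "$u=a$", "$u=a$ and $x_i=1$", and "$z_j=a$". Finding $u$ and then reading $x$ gives $\mathrm{OPT}_k\ge m\log2$.

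The greedy policy picks the most balanced test. It therefore determines the $z_j$ one at a time before it tests anything else. Whatever the past, each $z_j$ takes at least $m/2$ tests with probability at least $1/2$. Six such variables exhaust the budget.

The expected number of variables $z_j$ touched is thus at most $12$. By Markov's inequality, the policy gets past all of them with probability at most $12/r$. Equation (1) gives

$$
G_k\le12\log m+\frac{12}r\log n=O(\log m).
$$

Thus $G_k/\mathrm{OPT}_k=O(\log\log n/\log n)$.
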